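# The Exact Cost of Intersecting Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf, Galanti and Hazan proposed building new explanations of a model from old ones by intersection and union. We determine how much validity these operations can lose. If $k$ explanations recover the model's label with errors $\delta_1,\dots,\delta_k$, then their intersection recovers it with error at most the root $\Phi$ of
$$\prod_{i=1}^k\Big(1+\frac{\delta_i}{\Phi}\Big)=2 .$$
This holds for any number of classes and any bracketing, and an example attains it whenever $\Phi\le 1/2$. For binary labels, we find the exact worst case of every expression in intersections and unions that uses each explanation once. We also bound the additional cost of approximate intersections, optimally up to a universal constant. Finally, a four-point example shows that the original intersection theorem is false as stated.

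## Introduction

A model can usually be explained in several ways, and each explanation carries details that have little to do with the prediction. It is tempting to keep only what the explanations share. For instance, if several masks of an image each suffice to recover the predicted label, one may display only the pixels that appear in all of them. The result is shorter, but it may no longer determine the label.

Wolf, Galanti and Hazan (2019), henceforth WGH, formalize this operation. They define the intersection and union of explanation functions, state a validity guarantee for one intersection, and suggest constructing explanations by repeated use of the two operators. We find the best guarantee that such a construction can have.

A standard variance argument bounds the error of an intersection by $2\sum_i\delta_i$. The exact bound $\Phi$ is smaller, and it replaces the factor $2$ by the optimal factor $1/\ln 2$. It does not follow by iterating the case of two explanations. Two errors of size $\delta$ can become $(1+\sqrt2)\delta$, so iteration along a balanced tree gives about $k^{1.27}\delta$. The true worst case is $\delta/(2^{1/k}-1)<1.45\,k\delta$.

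Our main results are an example and matching upper bounds. As a by-product, we obtain the optimal constant in the classical lower bound on the isoperimetric number of a product of graphs. We then treat approximate intersections. Lastly, we refute the guarantee stated by WGH and give a sharp repair.

## Settings

We first describe the problem informally.

**What is measured?** The error of an explanation is the probability that the best observer, who sees only the explanation, fails to guess the model's label. An explanation is valid if this error is small.

**What is an intersection?** Two explanations intersect if each splits into a common part and a private part, and each private part is independent of the other explanation. The intersection is the common part, and the union consists of all three parts.

**What is an expression?** An expression is a recipe such as $(g_1\cap g_2)\cap(g_3\cup g_4)$. We are given the recipe and the errors of its ingredients. We ask for the largest possible error of the result, over all models and data distributions.

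**What is the answer?** Replace $g_i$ by the number $1+\delta_i/\rho$, read $\cap$ as a product and $\cup$ as a minimum, and solve for the $\rho$ that makes the result equal to $2$. For binary labels, the worst-case error is $\min(\rho,1/2)$.

## A Formal Model

Let $x\sim D$ take values in a finite set $\mathcal X$, and let $h:\mathcal X\to\mathcal Y$ be a model with finitely many labels. An explanation function (EF) is a map $g(x,h(x))$. We treat $h$ and all EFs as random variables.

**Terminology and notations.** We write $[k]=\{1,\dots,k\}$, $z_+=\max(z,0)$ and
$$\operatorname{err}(g)=\min_t\mathbb P[t(g)\ne h]=\mathbb E\big[1-\max_y\mathbb P[h=y\mid g]\big].$$
Mutual information $I$ and binary entropy $H$ are in bits. Inequalities between vectors are coordinatewise.

For $a\in(0,1)$ and a nonzero $\delta\in[0,\infty)^k$, let $N_a(\delta)$ be the unique $N>0$ with
$$\prod_i\Big(1+\frac{a\delta_i}{N}\Big)=\frac1{1-a},$$
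and let $N_a(0)=0$. The root in the abstract is $\Phi(\delta)=2N_{1/2}(\delta)$. For example,
$$\Phi(\delta_1,\delta_2)=\tfrac12\Big(\delta_1+\delta_2+\sqrt{\delta_1^2+6\delta_1\delta_2+\delta_2^2}\Big).$$
For $S\subseteq[k]$, we write $\delta_S=(\delta_i)_{i\in S}$.

### Properties of EFs

The first two definitions are those of WGH for the zero-one loss. We allow the parameters to be zero.

**Definition 1 (Valid and Complete EFs).** An EF $g$ is *$\delta$-valid* if $\operatorname{err}(g)\le\delta$. It is *$(\epsilon,\alpha)$-complete* if $\operatorname{err}(\bar g)\ge\alpha$ for every function $\bar g$ of $x$ with $I(\bar g;g)\le\epsilon$.

**Definition 2 (Intersection and Union).** Two EFs $g_1,g_2$ *$\epsilon$-intersect* if invertible maps take them to pairs $(e_1,u)$ and $(e_2,u)$ with $I(e_1;g_2)\le\epsilon$ and $I(e_2;g_1)\le\epsilon$. Their $\epsilon$-intersection is $u$, and their $\epsilon$-union is $(e_1,u,e_2)$. The operations are *exact* when $\epsilon=0$.

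Our upper bounds use only three consequences of this definition. The union determines each argument, each argument determines $u$, and
$$I(g_1;g_2\mid u)=I(e_1;g_2\mid u)\le I(e_1;g_2)\le\epsilon. \tag{1}$$

**Definition 3 (Expression).** An *expression* $F$ is a binary tree whose leaves are $g_1,\dots,g_k$, each appearing once, and whose internal nodes are labeled $\cap$ or $\cup$. We also write $F$ for the resulting EF. A *selection* is a set $S\subseteq[k]$ of leaves reached from the root by following both children of each $\cap$ and one child of each $\cup$. We define
$$\Phi_F(\delta)=\min_{S\text{ a selection}}\Phi(\delta_S).$$

If $F$ has no unions, then $\Phi_F=\Phi$.

## EF Operators

We begin with the example. An exact intersection is an $\epsilon$-intersection for every $\epsilon$, so the example limits the guarantees for all values of $\epsilon$.

**Theorem 1 (Lower Bound).** For every expression $F$ and every $\delta\in[0,\infty)^k$, there are a binary model and $\delta_i$-valid EFs $g_i$, such that all operations in $F$ are exact and
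$$\operatorname{err}(F)=\min\{\Phi_F(\delta),1/2\}.$$
The input consists of independent bits, and each EF displays a fixed subset of them.

*Proof.* Let $\rho=\min\{\Phi_F(\delta),1/2\}$. If $\rho=0$, take the model and all EFs to be constant.

Otherwise, give leaf $i$ the capacity $\ln(1+\delta_i/\rho)$. Give each $\cap$ node the sum of its children's capacities, and each $\cup$ node their minimum. Every selection $S$ satisfies $\prod_{i\in S}(1+\delta_i/\rho)\ge2$, so the root has capacity at least $\ln2$.

We assign to each node a half-open interval whose length is at most its capacity. The root receives $[0,\ln 2)$. A $\cap$ node splits its interval between its children, within their capacities. A $\cup$ node passes its whole interval to both children. The endpoints of these intervals divide $[0,\ln2)$ into finitely many cells $C$.

Let $x$ consist of independent bits $s$ and $b_C$, where
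$$\mathbb P[s=1]=2\rho,\qquad \mathbb P[b_C=1]=\exp(-|C|),\qquad\text{and let}\qquad h=s\prod_Cb_C .$$
Associate with each node the EF that displays $s$ and the bits whose cells lie outside the node's interval. The children of a $\cap$ node hide disjoint sets of independent bits, so their exact intersection is the EF of that node. The children of a $\cup$ node have the same EF as the node itself. Thus these EFs evaluate $F$ exactly.

The root displays only $s$. Since $\mathbb P[h=1\mid s=1]=1/2$, its error is $\rho$. At a leaf with interval $J_i$, predict $h$ by the product of the displayed bits. This prediction is never smaller than $h$, so its error is
$$2\rho\big(\tfrac12\exp|J_i|-\tfrac12\big)\le\delta_i. \qquad\square$$

To prove that nothing worse can happen, we track a potential of the posterior probability of one class. Fix prices $\lambda,\mu\in(0,\infty)^k$ for false negatives and false positives, and put $\kappa_i(z)=\lambda_iz_++\mu_i(-z)_+$. For nonempty $S\subseteq[k]$ and $a\in(0,1)$, define
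$$
\begin{aligned}
A_S(a)&=(1-a)\min\Big\{\sum_{i\in S}\lambda_i(r_i-1):\ r_i\ge1,\ \prod_{i\in S}r_i=\tfrac1{1-a}\Big\},\\
B_S(a)&=a\,\min\Big\{\sum_{i\in S}\mu_i(r_i-1):\ r_i\ge1,\ \prod_{i\in S}r_i=\tfrac1a\Big\}.
\end{aligned}
$$
These are the costs of realizing an event of probability $a$ as an OR and as an AND of independent bits. The potential is $\theta_S=\min(A_S,B_S)$ on $(0,1)$, and $\theta_S=0$ elsewhere on $\mathbb R$. It is concave on $[0,1]$, by Lem. 3 in the Appendix.

Enlarging $S$ can only decrease $\theta_S$. Moreover,
$$\theta_{\{i\}}(a)=\big(\min\{\lambda_ia,\mu_i(1-a)\}\big)_+\le\kappa_i(a-t)\qquad(a\in\mathbb R,\ t\in\{0,1\}). \tag{2}$$

The next lemma shows that the potential passes through an expression without loss.

**Lemma 1.** Let all operations in $F$ be exact. Let $t_i$ be a prediction of $h$ from $g_i$, and for $y\in\mathcal Y$ put
$$n_i^y=\mathbb P[h=y,\,t_i\ne y],\qquad f_i^y=\mathbb P[h\ne y,\,t_i=y].$$
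Then, for every selection $S$ and all prices,
$$\mathbb E\,\theta_S\big(\mathbb P[h=y\mid F]\big)\le\sum_{i\in S}(\lambda_in_i^y+\mu_if_i^y).$$

*Proof.* We use induction on $F$. Let $Z=\mathbf 1[h=y]$. At leaf $i$, let $T=\mathbf 1[t_i=y]$. By (2) and the convexity of $\kappa_i$,
$$\mathbb E\,\theta_{\{i\}}(\mathbb E[Z\mid g_i])\le\mathbb E\,\kappa_i(\mathbb E[Z-T\mid g_i])\le\mathbb E\,\kappa_i(Z-T)=\lambda_in^y_i+\mu_if^y_i.$$
A union determines its selected child, so the claim at a $\cup$ node follows from Jensen's inequality.

Let $u=F_1\cap F_2$ and $S=S_1\cup S_2$, where $S_j$ is a selection of $F_j$. By (1), $F_1$ and $F_2$ are independent given $u$, and each determines $u$. Applying Lem. 5 in the Appendix given each value of $u$, and averaging, we get
$$\mathbb E\,\theta_S(\mathbb E[Z\mid u])\le\mathbb E\,\theta_{S_1}(\mathbb E[Z\mid F_1])+\mathbb E\,\theta_{S_2}(\mathbb E[Z\mid F_2]).\qquad\square$$

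For binary labels, it follows that the example is the worst case of every expression.

**Theorem 2 (Binary Labels).** Let $|\mathcal Y|=2$, let each $g_i$ be $\delta_i$-valid, and let all operations in $F$ be exact. Then $\operatorname{err}(F)\le\min\{\Phi_F(\delta),1/2\}$.

*Proof.* The bound $1/2$ is trivial. By continuity, we may assume that all $\delta_i>0$. Fix a selection $S$ and take $\lambda_S=\mu_S=\nabla N_{1/2}(\delta_S)$. Lem. 2(a) and Lem. 3(b) give $\theta_S(1/2)\ge1/4$. By concavity, $\theta_S(a)\ge\frac12\min(a,1-a)$ on $[0,1]$. Lem. 1, with optimal predictions $t_i$, now gives
$$\tfrac12\operatorname{err}(F)\le\lambda_S\cdot\delta_S=N_{1/2}(\delta_S)=\tfrac12\Phi(\delta_S).\qquad\square$$

For intersections, additional classes cost nothing. Here we need the freedom to choose different prices for different classes, which Lem. 6 exploits.

**Theorem 3 (Any Number of Classes).** Let $\mathcal Y$ be any finite set and let each $g_i$ be $\delta_i$-valid. Let $u$ be obtained from $g_1,\dots,g_k$ by exact intersections, with any bracketing. Then
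$$\operatorname{err}(u)\le\Phi(\delta)\le\frac{\sum_i\delta_i}{k(2^{1/k}-1)}\le\frac{\sum_i\delta_i}{\ln2}.$$

*Proof.* Fix optimal predictions $t_i$, and condition on $u=\omega$. Every node of the expression determines $u$, so the conditional independences used in Lem. 1 still hold. The posterior at the root is now the constant vector $p_y=\mathbb P[h=y\mid u=\omega]$. Therefore, for all classes and all prices,
$$\theta_{[k]}(p_y)\le\lambda\cdot n^y+\mu\cdot f^y,$$
where $n^y$ and $f^y$ are computed given $u=\omega$. In addition,
$$\sum_yn_i^y=\sum_yf_i^y=\mathbb P[t_i\ne h\mid u=\omega]=:\delta_i(\omega).$$
By Lem. 6, $1-\max_yp_y\le\Phi(\delta(\omega))$. We average over $\omega$ and use that $\Phi$ is concave and nondecreasing. The remaining inequalities are Lem. 2(c). $\square$

Thm. 1, with small equal errors, shows that the middle constant is optimal for each $k$. Hence $1/\ln2$ is the best constant that does not depend on $k$.

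### A Specific Case Study

Suppose that $x$ has independent coordinates and that each EF displays a fixed subset of them. Then all intersections are exact. Thm. 3 says that a function that is $\delta_i$-close to a function of the coordinates in $J_i$, for each $i$, is $\Phi(\delta)$-close to a function of the coordinates in $\bigcap_iJ_i$.

This has a consequence for graphs. Let $i(G)=\min_A|\partial A|/\min(|A|,|A^c|)$, where $A$ ranges over the nonempty proper vertex sets and $\partial A$ is the edge boundary. Chung and Tetali (1998) proved the following bound for Cartesian products with the factor $1/2$.

**Corollary 1.** We have $i(G_1\square\cdots\square G_k)\ge k(2^{1/k}-1)\min_j i(G_j)$. The factor exceeds $\ln2$ and is optimal for every $k$.

*Proof.* Let $x$ be uniform on the vertex set $V$ of the product. Let $h=\mathbf 1_A$, and let $g_j$ hide coordinate $j$. By the definition of $i(G_j)$, applied on each line in direction $j$, at least $i(G_j)|V|\operatorname{err}(g_j)$ edges of $\partial A$ have direction $j$. The intersection of the $g_j$ is constant, with error $\min(|A|,|A^c|)/|V|$. Summing over $j$ and applying Thm. 3 proves the bound.

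For optimality, let $q=2^{-1/k}$. Let $G$ consist of cliques of sizes $\lfloor qn\rfloor$ and $n-\lfloor qn\rfloor$, joined by one edge. A cut that splits a clique has $\Omega(n)$ edges, so $i(G)\sim1/((1-q)n)$ as $n\to\infty$. In the $k$-th power of $G$, the $k$-th power $A$ of the first clique has $|A|\sim n^k/2$ and $|\partial A|\sim k|A|/(qn)$. The ratio of the two isoperimetric numbers is thus at most $k(1-q)/q+o(1)=k(2^{1/k}-1)+o(1)$. $\square$

## Approximate Intersections

We next allow $\epsilon>0$ and intersect the EFs one after another. The leading term remains exactly $\Phi$. The remainder depends only on $\Phi$ and the total of the parameters $\epsilon_j$, whatever the number of EFs or classes.

**Theorem 4.** Let each $g_i$ be $\delta_i$-valid. Let $u_1=g_1$, and for $j\ge2$ let $u_j$ be an $\epsilon_j$-intersection of $u_{j-1}$ and $g_j$. Put $\epsilon=\sum_j\epsilon_j$ and $\Phi=\Phi(\delta)$. Then, for a universal constant $C$,
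$$\operatorname{err}(u_k)\le\Phi+C\big(\sqrt{\Phi\epsilon}+\epsilon\big).$$
Conversely, for all $\Phi\in[0,1/4]$ and $\epsilon\in(0,1/2]$, there is a binary example with $k=2$ and
$$\operatorname{err}(u_2)=\Phi+\max\{\sqrt{\Phi\epsilon/2},\ \epsilon/2\}.$$

*Proof.* We subtract from the posterior a martingale that collects the failures of independence, and then bound that martingale.

*Step 1: the correction.* Let $Z,T_j\in\mathbb R^{\mathcal Y}$ be the one-hot encodings of $h$ and of an optimal prediction from $g_j$. Let $\varphi_j=\mathbb E[Z\mid u_j]$. For $j\ge2$, put
$$m_j=\mathbb E[T_j\mid u_{j-1}],\quad\bar m_j=\mathbb E[T_j\mid u_j],\quad\xi_j=m_j-\bar m_j,\quad d_j=\varphi_{j-1}-m_j.$$
Let $R_j=\sum_{i>j}\xi_i$ and $X_j=\varphi_j-R_j$. Both are functions of $u_j$, and both are martingales as $j$ decreases from $k$ to $1$. We have $R_k=0$ and $X_k=\varphi_k$.

Put $d_1=X_1-T_1$. The coordinates of each $d_j$ sum to zero, and Jensen's inequality gives
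$$\mathbb E\|d_1\|_1\le2\delta_1+\mathbb E\|R_1\|_1,\qquad\mathbb E\|d_j\|_1\le2\delta_j\quad(j\ge2).$$

For $j\ge2$, we have $d_j=X_{j-1}-(\bar m_j-R_j)$, and the vector in parentheses is a function of $u_j$. Lem. 4, applied given $u_j$, therefore yields
$$\theta_{[j]}(X_{j,y})\le\mathbb E\big[\theta_{[j-1]}(X_{j-1,y})+\kappa_j(d_{j,y})\mid u_j\big].$$
By (2), $\theta_{[1]}(X_{1,y})\le\kappa_1(d_{1,y})$. Hence, for all classes and all prices,
$$\theta_{[k]}(\varphi_{k,y})\le\sum_j\mathbb E[\kappa_j(d_{j,y})\mid u_k].$$

For each value of $u_k$, apply Lem. 6 with $n^y_j=\mathbb E[(d_{j,y})_+\mid u_k]$ and $f^y_j=\mathbb E[(-d_{j,y})_+\mid u_k]$. Each of these sums over $y$ to $\frac12\mathbb E[\|d_j\|_1\mid u_k]$. Averaging and using Lem. 2, we obtain
$$\operatorname{err}(u_k)\le\Phi\big(\delta_1+\tfrac12\mathbb E\|R_1\|_1,\delta_2,\dots,\delta_k\big)\le\Phi+\mathbb E\|R_1\|_1. \tag{3}$$

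*Step 2: the size of the correction.* Let $y^*$ be a most likely label given $u_k$, and let $\sum'$ denote summation over $y\ne y^*$. Put
$$R_y^*=\max_j|R_{j,y}|,\qquad W=\mathbb E\sum\nolimits'R_y^*.$$
The coordinates of $R_1$ sum to zero, so (3) gives $\operatorname{err}(u_k)\le\Phi+2W$. With the convention $0/0=0$, define
$$V_y=\sum_{j\ge2}\frac{\xi_{j,y}^2}{m_{j,y}+\bar m_{j,y}},\qquad L_y=\max_{j\ge2}(m_{j,y}+\bar m_{j,y}).$$

The inequality of Davis (1970) states that, for a real martingale started at zero, the expected maximum of its absolute value is at most a universal constant $C_0$ times the expected square root of the sum of its squared increments. We apply it to each coordinate, given $u_k$. Together with the Cauchy–Schwarz inequality, it gives
$$W\le C_0\,\mathbb E\sum\nolimits'\sqrt{V_yL_y}\le C_0\Big(\mathbb E\sum_yV_y\Big)^{1/2}\Big(\mathbb E\sum\nolimits'L_y\Big)^{1/2}. \tag{4}$$

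For probability vectors $m$ and $\bar m$,
$$\sum_y\frac{(m_y-\bar m_y)^2}{m_y+\bar m_y}\le2\sum_y(\sqrt{m_y}-\sqrt{\bar m_y})^2\le2\,\mathrm{KL}(m\|\bar m).$$
By (1), $\mathbb E\,\mathrm{KL}(m_j\|\bar m_j)=I(T_j;u_{j-1}\mid u_j)\le\epsilon_j$. Thus $\mathbb E\sum_yV_y\le2\epsilon$.

For $j\ge2$, let $\bar d_j=\mathbb E[d_j\mid u_j]=\varphi_j-\bar m_j$. Then
$$X_j=\varphi_k+\sum_{i>j}(d_i-\bar d_i),\qquad\bar m_j=R_j+X_j-\bar d_j,\qquad m_j=R_{j-1}+X_j-\bar d_j.$$
Both $m_{j,y}$ and $\bar m_{j,y}$ are therefore at most $\varphi_{k,y}+R^*_y+\sum_{i\ge2}(|d_{i,y}|+|\bar d_{i,y}|)$. Since $\sum_i\delta_i\le\Phi$,
$$\mathbb E\sum\nolimits'L_y\le2\Big(\operatorname{err}(u_k)+W+4\sum_i\delta_i\Big)\le10\Phi+6W.$$
Now (4) gives $W^2\le C_0^2\epsilon(20\Phi+12W)$. Hence $W\le C_0\sqrt{20\Phi\epsilon}+12C_0^2\epsilon$, which proves the upper bound.

*Step 3: the example.* Let $\rho=\Phi+\max\{\sqrt{\Phi\epsilon/2},\epsilon/2\}\le1/2$, and let $s$ be a bit with $\mathbb P[s=1]=2\rho$. Let $b_1,b_2$ be bits that are fair given either value of $s$. They are independent given $s=0$, and they differ with probability $\Phi/(2\rho)$ given $s=1$.

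Take $h=sb_2$ and $g_i=(b_i,s)$. The errors are $\delta_1=\Phi$ and $\delta_2=0$, so $\Phi(\delta)=\Phi$. Using $H(q)\ge4q(1-q)$,
$$I(b_1;g_2)=I(b_2;g_1)=2\rho\Big(1-H\big(\tfrac{\Phi}{2\rho}\big)\Big)\le\frac{2(\rho-\Phi)^2}{\rho}\le\epsilon.$$
Thus $s$ is an $\epsilon$-intersection, and $\operatorname{err}(s)=\rho$. $\square$

## Validity and Completeness

So far, every EF was assumed to be valid. Thm. 5 of WGH assumes instead that $g_1$ is $\epsilon_0$-valid and $g_2$ is $(\epsilon,\alpha)$-complete. For binary labels, it asserts that their $\epsilon$-intersection has error at most
$$1-\frac{2^{-\epsilon_0-2\sqrt{\epsilon_0}-H(h)}}{1-\alpha},$$
where $H(h)$ is the entropy of the label. For a balanced label and $\alpha=1/2$, this tends to zero with $\epsilon_0$. The next result shows that the error can in fact be arbitrarily close to $1/2$.

**Theorem 5 (Completeness Does Not Suffice).** For every $\beta\in(0,1)$, there are $\epsilon>0$, a balanced binary model on four inputs, a $0$-valid EF $g_1$ and an $(\epsilon,1/2)$-complete EF $g_2$, whose exact intersection has error $(1-\beta)/2$.

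*Proof.* Let $x=(b,z)$ consist of independent signs with $\mathbb Eb=\beta$ and $\mathbb Ez=0$. Take $h=bz$, $g_1=(b,z)$ and $g_2=z$. The exact intersection is $z$, and its error is $(1-\beta)/2$.

There are finitely many functions $t:\mathcal X\to\{\pm1\}$. Choose $\epsilon>0$ smaller than every positive value of $I(t;z)$. If $I(\bar g;z)\le\epsilon$, then every prediction $t$ made from $\bar g$ is independent of $z$.

The four subsets of the range of $b$ have distinct probabilities. Independence therefore forces $t(\cdot,1)=t(\cdot,-1)$. So $t$ depends only on $b$, which gives $\mathbb E[th]=0$ and $\mathbb P[t\ne h]=1/2$. $\square$

The step that fails in the original proof is $I(u;h\mid e_1)\le I(u;h)$. In our example, the left side is $1$, while the right side tends to $0$ with $\beta$.

The statement can be repaired by testing completeness against randomized predictions. Call $g$ *strongly $\alpha$-complete* if every prediction that is computed from $x$ and an independent random seed, and is independent of $g$, has error at least $\alpha$.

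**Corollary 2.** Let $\mathcal Y=\{0,1\}$ and $\alpha\in[0,1/2]$. The largest possible error of the exact intersection of a $\delta$-valid EF and a strongly $\alpha$-complete EF is $\min\{\Phi(\delta,\frac12-\alpha),\frac12\}$.

*Proof.* Let $g_2$ be strongly $\alpha$-complete, and let $\eta=\mathbb P[h=1\mid g_2]$. Draw $U$ uniformly from $[0,\eta]$ if $h=1$, and from $[\eta,1]$ otherwise. Then $U$ is independent of $g_2$, and the prediction $\mathbf 1[U\le1/2]$ has error $\mathbb E|\eta-\frac12|=\frac12-\operatorname{err}(g_2)$. Hence $g_2$ is $(\frac12-\alpha)$-valid, and Thm. 2 applies.

Conversely, take the example of Thm. 1 for $g_1\cap g_2$ with errors $(\delta,\frac12-\alpha)$. Add an independent fair bit to the label modulo $2$, and display this bit in both EFs. The errors do not change, and $\eta$ becomes symmetric about $1/2$. A prediction that is independent of $g_2$ and has mean $c$ then errs with probability at least $\mathbb E|\eta-c|\ge\mathbb E|\eta-\frac12|\ge\alpha$. $\square$

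## Discussion

The worst case is simple: a conjunction of independent features, explained by fixed masks. Dependent inputs and complicated explanations cannot make an exact intersection worse. The bracketing also has no effect on the worst case, although it may affect whether the intersections exist.

Three questions remain open here. With more than two classes, we have not proved the bound $\Phi_F$ for expressions that contain unions. With more than two classes and $\Phi>1/2$, Thm. 3 holds, but we do not claim that it is attained. Finally, Thm. 4 covers successive approximate intersections, and we have not extended it to other bracketings.

## Related Work

The definitions of validity, completeness, intersection and union are due to WGH. They also show that a union inherits the validity of either argument.

The best earlier bound that we know for many intersections comes from the inequality of Efron and Stein (1981). It appears in junta testing as the subadditivity of influence (Fischer et al. 2004; see also Blais et al. 2016). In our terms, the impurity $\mathbb E[1-\sum_y\mathbb P[h=y\mid g]^2]$ is subadditive under exact intersections and lies between $\operatorname{err}(g)$ and $2\operatorname{err}(g)$. This gives $2\sum_i\delta_i$. Thm. 3 improves the constant to its optimal value and gives the exact dependence on unequal errors.

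The closest work in technique is that of He, Sandomirskiy and Tamuz (2021). Building on Lorentz (1949), they characterize the most informative pairs of independent signals about a binary state, and reduce optimization over such pairs to signals with two and three values. The case of two EFs and two classes can be derived from their results. Steps 2 and 3 of Lem. 5 are versions of these ideas, and the variable $U$ in Cor. 2 is their construction. The new ingredients here are the potential that composes over arbitrarily many EFs, the passage to many classes, and the treatment of approximate independence.

For products of graphs and Markov chains, the factor $1/2$ is due to Chung and Tetali (1998) and Houdré and Tetali (2004). Tillich (2000) and Diskin and Samotij (2025) give bounds that use finer isoperimetric information about the factors, and Drach et al. (2026) improve the spectral bound. Cor. 1 uses only the isoperimetric numbers, and we have not found its constant in the literature. Proving an isoperimetric inequality by induction through a one-variable functional inequality is a classical method; see Bobkov (1997).

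## Conclusions

The validity lost in intersecting explanations is governed by the equation $\prod_i(1+\delta_i/\Phi)=2$. Its root bounds the error for any number of classes, and a conjunction attains it up to error $1/2$. For binary labels, reading unions as minima extends the formula to all expressions. The bound is stable under successive approximate intersections. Completeness in its original form cannot replace validity, while its randomized form yields a sharp guarantee.

## Appendix: Useful Lemmas

**Lemma 2 (The Functions $N_a$).**

(a) As a function of $\delta$, $N_a$ is continuous, nondecreasing, homogeneous of degree one and concave, hence superadditive. If all $\delta_i>0$, then $w=\nabla N_a(\delta)$ has positive coordinates, and $w\cdot z\ge N_a(z)$ for all $z\ge0$, with equality at $z=\delta$.

(b) As a function of $a$, $N_a(\delta)$ is nonincreasing and concave.

(c) We have $\sum_i\delta_i\le\Phi(\delta)\le\sum_i\delta_i/(k(2^{1/k}-1))\le\sum_i\delta_i/\ln2$. The partial derivatives of $\Phi$ are at most $2$.

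*Proof.* (a) Monotonicity and homogeneity are immediate. The implicit function theorem gives smoothness and positive partial derivatives away from the origin, and homogeneity gives continuity at the origin. The set
$$\{N_a\ge1\}=\Big\{\delta:\ \sum_i\ln(1+a\delta_i)\ge-\ln(1-a)\Big\}$$
is convex. With homogeneity, this implies concavity. The last claim follows from the tangent inequality and Euler's identity.

(b) Assume that $\delta\ne0$. Let $Q=\sum_i\delta_iE_i$, where the $E_i$ are independent standard exponential variables. Its density $q$ is log-concave on $(0,\infty)$, as a convolution of log-concave densities. Therefore,
$$r(t):=\frac{\mathbb P[Q>t]}{q(t)}=\int_0^\infty\frac{q(t+v)}{q(t)}\,dv$$
is nonincreasing. This is the increasing failure rate property (Barlow and Proschan 1965).

Put $\tau=a/N_a(\delta)$. Since $\mathbb Ee^{-\tau Q}=\prod_i(1+\tau\delta_i)^{-1}$, the definition of $N_a$ gives
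$$a=1-\mathbb Ee^{-\tau Q},\qquad N_a=\frac a\tau=\int_0^\infty e^{-\tau t}\,\mathbb P[Q>t]\,dt.$$
The map $\tau\mapsto a$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Differentiating both expressions in $\tau$,
$$-\frac{dN_a}{da}=\frac{\int_0^\infty r(t)\,te^{-\tau t}q(t)\,dt}{\int_0^\infty te^{-\tau t}q(t)\,dt}>0.$$
The right side is the mean of $r$ under the density proportional to $te^{-\tau t}q(t)$. Its derivative in $\tau$ is $-\operatorname{Cov}(t,r(t))$ under that density, which is nonnegative. Thus $dN_a/da$ is negative and nonincreasing.

(c) For $\delta\ne0$, let $r_i=1+\delta_i/\Phi$, so that $\prod_ir_i=2$. The bounds follow from
$$1+\frac{\sum_i\delta_i}{\Phi}\le\prod_ir_i\le\Big(1+\frac{\sum_i\delta_i}{k\Phi}\Big)^k$$
and $2^{1/k}-1\ge(\ln2)/k$. Implicit differentiation gives $\partial_i\Phi=r_i^{-1}/\sum_j(1-r_j^{-1})$. The denominator is at least $1-\prod_jr_j^{-1}=1/2$. $\square$

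**Lemma 3 (The Potential).**

(a) The function $\theta_S$ is continuous and concave on $[0,1]$, and $B_S(c)/(1-c)$ is concave on $(0,1)$.

(b) If $\lambda_S\cdot z\ge N_a(z)$ and $\mu_S\cdot z\ge N_{1-a}(z)$ for all $z\in[0,\infty)^S$, then $\theta_S(a)\ge a(1-a)$.

*Proof.* (a) In the definition of $B_S(c)$, write $r_i=c^{-s_i}$, where $s$ is a probability vector on $S$. Then $B_S(c)/(1-c)=\min_sP_s(c)$, where
$$P_s(c)=\sum_{i\in S}\mu_i\frac{c(c^{-s_i}-1)}{1-c}=\sum_{i\in S}\mu_is_i\int_0^1\Big(\frac c{v+(1-v)c}\Big)^{1-s_i}dv.$$
Each integrand is concave and nondecreasing in $c$, so $P_s$ is too. Consequently,
$$((1-c)P_s)''=(1-c)P_s''-2P_s'\le0.$$
Taking minima over $s$ shows that $B_S(c)/(1-c)$ and $B_S(c)$ are concave. The substitution $a\mapsto1-a$, $\lambda\leftrightarrow\mu$ exchanges $A_S$ and $B_S$, so $A_S$ and $\theta_S$ are concave as well. Continuity at $0$ and $1$ follows from $0\le\theta_S\le\theta_{\{i\}}$ for $i\in S$.

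(b) If $r$ is feasible for $A_S(a)$, then $z_i=(1-a)(r_i-1)$ satisfies $N_a(z)=a(1-a)$. Its cost $\lambda_S\cdot z$ is thus at least $a(1-a)$. For $B_S(a)$, use $z_i=a(r_i-1)$ and $N_{1-a}$. $\square$

**Lemma 4 (Adding One Index).** Let $S\neq\emptyset$ and $j\notin S$. For every real random variable $X$ with finitely many values and every $c\in\mathbb R$,
$$\theta_{S\cup\{j\}}(\mathbb EX)\le\mathbb E\big[\theta_S(X)+\kappa_j(X-c)\big].$$

*Proof.* Write $a=\mathbb EX$, $\theta^+=\theta_{S\cup\{j\}}(a)$ and $G(z)=\theta_S(z)+\kappa_j(z-c)$. Since $G\ge0$, we may assume that $a\in(0,1)$. We will use
$$\theta^+\le\min\{\lambda_ja,\ \mu_j(1-a),\ B_S(a)\}. \tag{5}$$
If $c\le0$, then $G(z)\ge\lambda_jz$. If $c\ge1$, then $G(z)\ge\mu_j(1-z)$. In both cases, (5) finishes the proof. By the symmetry $z\mapsto1-z$, $\lambda\leftrightarrow\mu$, it remains to treat $0<c\le a<1$.

Let
$$v=\min\{A_S(c),\ B_S(c),\ (\lambda_j+\mu_j)c(1-c)\},$$
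and let $L$ be the affine function with $L(c)=v$ and $L(1)=\lambda_j(1-c)=G(1)$. We have $L(c)\le G(c)$ and
$$L(0)=\frac v{1-c}-\lambda_jc\le\mu_jc=G(0).$$
Since $G$ is concave on each of $[0,c]$ and $[c,1]$, it follows that $L\le G$ on $[0,1]$. The slope of $L$ is $\lambda_j-v/(1-c)\in[-\mu_j,\lambda_j]$, while $G$ has slope $-\mu_j$ to the left of $0$ and slope $\lambda_j$ to the right of $1$. So $L\le G$ on all of $\mathbb R$, and
$$\mathbb EG(X)\ge L(a)=\frac{1-a}{1-c}\,v+\lambda_j(a-c).$$

We show that $L(a)\ge\theta^+$ for each of the three possible values of $v$.

1. Suppose that $v=A_S(c)$. Extend an optimal $r$ for $A_S(c)$ by $r_j=(1-c)/(1-a)\ge1$. The result is feasible for $A_{S\cup\{j\}}(a)$ and has cost exactly $L(a)$.

2. Suppose that $v=B_S(c)$. By Lem. 3(a), the function $t\mapsto(1-a)B_S(t)/(1-t)+\lambda_j(a-t)$ is concave on $(0,a]$. Its limit at $0$ is at least $\lambda_ja$, and its value at $a$ is $B_S(a)$. By (5), its value $L(a)$ at $t=c$ is at least $\theta^+$.

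3. Suppose that $v=(\lambda_j+\mu_j)c(1-c)$. Then $L(a)=(1-c)\lambda_ja+c\,\mu_j(1-a)\ge\theta^+$, by (5). $\square$

**Lemma 5 (Two Independent Signals).** Let $S,T\subseteq[k]$ be disjoint and nonempty. Let $V,V'$ be independent random variables with finitely many values, and let $Z$ be a $\{0,1\}$-valued variable on the same space. Put $\varphi=\mathbb E[Z\mid V]$ and $\varphi'=\mathbb E[Z\mid V']$. Then
$$\theta_{S\cup T}(\mathbb EZ)\le\mathbb E\,\theta_S(\varphi)+\mathbb E\,\theta_T(\varphi').$$

*Proof.* *Step 1.* We show that, for $0\le b\le b+\Delta\le1$ and $c\in[0,1]$,
$$\theta_{S\cup T}(b+c\Delta)\le(1-c)\theta_S(b)+c\,\theta_S(b+\Delta)+\Delta\,\theta_T(c). \tag{6}$$
For $c\in\{0,1\}$, this follows from $\theta_{S\cup T}\le\theta_S$. Otherwise, by symmetry, we may assume that $\theta_T(c)=B_T(c)$. Relabel so that $T=\{1,\dots,m\}$, and let $r$ be optimal for $B_T(c)$. For $0\le j\le m$, put
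$$c_j=(r_1\cdots r_j)^{-1},\quad a_j=b+c_j\Delta,\quad S_j=S\cup[j],\quad\Gamma_j=\frac{\theta_{S_j}(a_j)-\theta_S(b)}{c_j}.$$

Apply Lem. 4 to the set $S_{j-1}$ and the center $a_{j-1}$, with the variable that equals $a_{j-1}$ with probability $1/r_j$ and equals $b$ otherwise. Its mean is $a_j$. Since $\theta_{S_{j-1}}(b)\le\theta_S(b)$,
$$\theta_{S_j}(a_j)\le\frac1{r_j}\theta_{S_{j-1}}(a_{j-1})+\Big(1-\frac1{r_j}\Big)\big(\theta_S(b)+\mu_jc_{j-1}\Delta\big).$$
Equivalently, $\Gamma_j\le\Gamma_{j-1}+\mu_j(r_j-1)\Delta$. Summing over $j$ and multiplying by $c_m=c$ gives (6).

*Step 2.* We claim that every $[0,1]$-valued $\varphi$ with finitely many values satisfies
$$\theta_{S\cup T}(\mathbb E\varphi)\le\mathbb E\,\theta_S(\varphi)+\int_0^1\theta_T(\mathbb P[\varphi>\tau])\,d\tau. \tag{7}$$
For a law with at most two values, this is (6). Every finitely supported law is a mixture of such laws, all with the same mean as the original. The right side of (7) is concave in the law, so the claim follows.

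*Step 3.* Let $Q(\tau)=\mathbb P[\varphi>\tau]$, viewed as a random variable with $\tau$ uniform on $[0,1]$. Both $Q$ and $\varphi'$ have mean $\mathbb EZ$. For $\sigma\in[0,1]$, let $E=\{\varphi'>\sigma\}$ and $\gamma=\mathbb P[E]$. By independence, $\mathbb P[Z=1,E\mid V]\le\min(\varphi,\gamma)$. Therefore,
$$
\begin{aligned}
\mathbb E(\varphi'-\sigma)_+&=\mathbb P[Z=1,E]-\sigma\gamma\le\mathbb E\min(\varphi,\gamma)-\sigma\gamma\\
&=\int_0^\gamma(Q(\tau)-\sigma)\,d\tau\le\mathbb E(Q-\sigma)_+ .
\end{aligned}
$$
Thus $\varphi'$ is dominated by $Q$ in the convex order. Since $\theta_T$ is concave, the integral in (7), which equals $\mathbb E\,\theta_T(Q)$, is at most $\mathbb E\,\theta_T(\varphi')$. $\square$

**Lemma 6 (From One Class to All Classes).** Let $p$ be a probability vector on $\mathcal Y$. Let $n^y,f^y\in[0,\infty)^k$ satisfy $\sum_yn^y\le\delta$ and $\sum_yf^y\le\delta$. Assume that, for all $y$ and all prices $\lambda,\mu$,
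$$\theta_{[k]}(p_y)\le\lambda\cdot n^y+\mu\cdot f^y.$$
Then $1-\max_yp_y\le\Phi(\delta)$.

*Proof.* By slightly increasing $n^y$, $f^y$ and $\delta$, and using continuity, we may assume that all their coordinates are positive. We may also assume that $M:=\max_yp_y<1$.

Fix a class with $a=p_y>0$, and choose $\lambda=\nabla N_a(n^y)$ and $\mu=\nabla N_{1-a}(f^y)$. By Lem. 2(a) and Lem. 3(b),
$$a(1-a)\le N_a(n^y)+N_{1-a}(f^y). \tag{8}$$

By Lem. 2(b), $N$ is concave and nonincreasing in its subscript, and it is nonnegative. Since $a\le M$, this implies
$$N_M(n^y)\ge\frac{1-M}{1-a}N_a(n^y),\qquad N_{1-M}(f^y)\ge N_{1-a}(f^y)\ge\frac{1-M}{1-a}N_{1-a}(f^y).$$
Combining these with (8),
$$(1-M)\,p_y\le N_M(n^y)+N_{1-M}(f^y).$$
This also holds when $p_y=0$. We sum over $y$, use superadditivity and monotonicity in the argument, and then use concavity in the subscript once more:
$$1-M\le N_M(\delta)+N_{1-M}(\delta)\le2N_{1/2}(\delta)=\Phi(\delta).\qquad\square$$
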